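# THE REGRET OF TSALLIS-INF AT EVERY HORIZON: EXACT CONSTANTS WITH A UNIFORM REMAINDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact stochastic regret constant of $1/2$-Tsallis-INF has been known only as a limit in which the horizon grows while the instance stays fixed. We give a two sided expansion that holds at every horizon. For every scale $c>0$, every number of arms $K$, and all loss distributions on $[0,1]$ with gaps $0<\Delta_2\le\dots\le\Delta_K$,

$$R_T=\sum_{i=2}^K\frac{\kappa_i}{\Delta_i}\log\Big(1+\frac{T\Delta_i^2}{i}\Big)+O\Big(\log(e+\log K)\sum_{i=2}^K\frac1{\Delta_i}\Big),$$

where the implied constant depends only on $c$. Each $\kappa_i$ is within $O(\Delta_i)$ of an explicit quadratic in a second moment of the loss. The result covers plain and reduced variance importance weighting and needs no admissibility condition. It replaces the previous $o(\log T)$ remainder by a bounded one and gives a joint rate in the horizon, the gaps and the number of arms. We also disprove the conjecture that, without forced probes, no predictable scale improves on the best fixed scale.

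## 1 INTRODUCTION

Tsallis-INF has minimax regret against adversarial losses and logarithmic regret against stochastic ones (Zimmert & Seldin, 2021). Its stochastic leading constant was identified only recently. For the reduced variance estimator with learning rate $c/\sqrt t$, Anonymous (2026, Theorem 1) proves that $R_T/\log T$ converges on admissible Bernoulli instances. If the gaps are then sent to zero, the limit divided by $\sum_i\Delta_i^{-1}$ tends to

$$C(c)=\frac4{c^2}+\frac38+\frac{c^2}{128}.$$

That theorem takes the two limits in order and fixes $K$, and its authors list the absence of a joint rate as a limitation. It also requires $\Delta_i\le1/2$ and $c^2(1/2-\mu_1)<2$. At the standard scale $c=4$, the second condition excludes every instance whose best mean loss is at most $3/8$.

Theorem 1 below removes these restrictions and allows arbitrary bounded losses. It determines $R_T$ up to an error that does not grow with $T$. For fixed $K$, or for any number of comparable gaps, the error is $O(\sum_i\Delta_i^{-1})$, and this order is attained with two arms. The expansion also shows where the ordered limit stops being accurate. With two Bernoulli arms and $\Delta=T^{-\gamma}$, $0<\gamma<1/2$, the ratio $\Delta R_T/\log T$ tends to $(1-2\gamma)C(c)$.

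The proof has two ingredients. First, the arms interact only through a Lagrange multiplier, and we bound the total perturbation it causes over all rounds. Second, when time is counted in pulls of one arm and the excursions below the baseline threshold are removed, the limiting dynamics of that arm contract pathwise. This yields a solution of the Poisson equation with derivative bounds uniform in the gap, so the regret can be computed by telescoping.

A separate short argument refutes Conjecture 1 of Anonymous (2026). On the central two arm family, a predictable learning rate alone reaches the Lai–Robbins constant (Theorem 2).

## 2 RELATED WORK AND SCOPE

Zimmert & Seldin (2021) and Masoudian & Seldin (2021) prove finite time upper bounds for Tsallis-INF. The leading term of the latter is $G\log((K-1)T/G^2)$, with $G=\sum_i\Delta_i^{-1}$. Zhan et al. (2025; 2026) study the last iterate and the misidentification probability. These works do not identify the exact regret constant.

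Two papers do. Anonymous (2026) treats fixed $K$ and Bernoulli losses, with the admissibility condition for the reduced variance (RV) estimator and without it for plain importance weighting (IW). Riou & Honda (2026) treat IW with two arms and general bounded losses. Both express the constant through the invariant law of a piecewise deterministic Markov process, and both leave an $o(\log T)$ remainder on a fixed instance. Halder et al. (2026) obtain matching nonasymptotic bounds for a different algorithm, a regularized variant of Exp3.

| Question | Earlier exact results | Result proved here |
|---|---|---|
| Remainder on a fixed instance | $o(\log T)$ | Bounded in $T$ |
| Horizon, gaps and $K$ | Ordered limits, fixed $K$ | One uniform bound |
| RV estimator | Admissible Bernoulli instances | All laws on $[0,1]$, all $K$ |
| IW estimator | Bernoulli losses, or two arms | All laws on $[0,1]$, all $K$ |
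| Predictable scale without probes | Conjectured floor $0.7286$ | Coefficient at most $1/2$ |

We borrow several devices. The two explicit test functions in Lemma 1 are those that Anonymous (2026) applies to the stationary IW process. The potential in Lemma 3 and the use of a ramp at the threshold also come from that paper. Comparing generators through a Poisson equation, with derivative bounds obtained by coupling, is the generator form of Stein's method (Barbour, 1990; Mackey & Gorham, 2016; Braverman, 2021). Gadat et al. (2015) use a monotone coupling for a different bandit jump process. Our starting times resemble the arm dependent complexities of Lattimore (2015). The new steps are the multiplier bound of Lemma 5 and the contraction argument of Lemma 2.

## 3 SETUP AND ASSUMPTIONS

There are $K\ge2$ arms, and the loss vectors $\ell_t\in[0,1]^K$ are i.i.d. Arm $j$ has law $\nu_j$ and mean $\mu_j$. Arm 1 is the unique optimum, and the gaps $\Delta_j=\mu_j-\mu_1$ are ordered as $0<\Delta_2\le\dots\le\Delta_K$. We write $\mathbb E_t$ for expectation given the history before round $t$.

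### 3.1 The learner

Fix $c>0$ and a baseline level $\vartheta\in[0,1/2]$. With $\widehat L_0=0$ and $\eta_t=c/\sqrt t$, the learner draws $I_t$ from

$$p_t=\operatorname*{argmin}_{p}\Big\{\langle p,\widehat L_{t-1}\rangle-\frac4{\eta_t}\sum_j\sqrt{p_j}\Big\},\tag{1}$$

where $p$ ranges over the simplex. It then sets $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$, with

$$B_{t,j}=\vartheta\mathbf 1\{p_{t,j}\ge\eta_t^2\},\qquad \widehat\ell_{t,j}=B_{t,j}+\frac{\mathbf 1\{I_t=j\}}{p_{t,j}}(\ell_{t,j}-B_{t,j}).\tag{2}$$

RV is the case $\vartheta=1/2$ and IW is the case $\vartheta=0$. In all cases $\mathbb E_t\widehat\ell_{t,j}=\mu_j$. The pseudo regret is $R_T=\sum_{i\ge2}\Delta_i\sum_{t\le T}\mathbb Ep_{t,i}$. By induction, for each fixed $t$ the vector $\widehat L_t$ is bounded and $p_t$ is bounded away from zero, so every one round expectation below exists.

### 3.2 The per pull operator

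Put $k=c^2/4$ and $w_t=2/\eta_t=\sqrt{t/k}$. The optimality conditions for (1) give a unique multiplier $\lambda_t$ such that

$$y_{t,j}:=\widehat L_{t-1,j}-\lambda_t>0,\qquad p_{t,j}=w_t^2/y_{t,j}^2,\qquad \sum_jp_{t,j}=1.$$

We follow arm $j$ through

$$X_{t,j}=w_t^2/y_{t,j}=p_{t,j}y_{t,j},\qquad\text{so that}\qquad p_{t,j}=kX_{t,j}^2/t.\tag{3}$$

Then $B_{t,j}=B(X_{t,j})$, where $B(x)=\vartheta\mathbf 1\{x\ge2\}$. In particular,

$$\widehat\ell_{t,j}\ge\widehat\ell_{t,j}-B_{t,j}\ge-y_{t,j}/4.\tag{4}$$

For a suboptimal arm $i$ and $\ell\sim\nu_i$, define

$$\mathcal Gf(x)=\Big(\frac1{kx}+\mu_1-B(x)\Big)f'(x)+\mathbb E\big[f\big(\Gamma(x,\ell-B(x))\big)-f(x)\big],\qquad \Gamma(x,\zeta)=\frac{x^2}{x+\zeta}.\tag{5}$$

Lemma 6 shows that one round changes $f(X_{t,i})$ by approximately $p_{t,i}\mathcal Gf(X_{t,i})$ in conditional mean.

Outside Section 5 and Appendix D, the constants in $\lesssim$ and $O(\cdot)$ depend only on $c$ unless stated otherwise.

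## 4 FIXED SCALE REGRET AT EVERY HORIZON

Put $b_i=1/\Delta_i$, $s_i=\mathbb E(\ell_{t,i}-\vartheta)^2$, and

$$G=\sum_{i\ge2}b_i,\qquad \mathcal E=\sum_{i\ge2}b_i\log\Big(e+\frac G{ib_i}\Big),\qquad C(c,s)=\frac4{c^2}+\frac{3s}2+\frac{c^2s^2}8.$$

Jensen's inequality with weights $b_i/G$ gives $G\le\mathcal E\le G\log(e+\log K)$. If $\Delta_K/\Delta_2$ is bounded, then so is $\mathcal E/G$, because $\sum_{i\le K}\log(K/i)\le K$.

**Theorem 1 (Uniform regret expansion).** *For every $c>0$ there is $A_c<\infty$ with the following property. For every $\vartheta\in[0,1/2]$, every instance of Section 3 and every $T\ge1$,*

$$\Big|R_T-\sum_{i=2}^K\frac{\kappa_i}{\Delta_i}\log\Big(1+\frac{T\Delta_i^2}i\Big)\Big|\le A_c\,\mathcal E.\tag{6}$$

*The coefficient $\kappa_i$ depends only on $(c,\vartheta,\mu_1,\nu_i)$ and satisfies*

$$\kappa_i\ge4/c^2,\qquad |\kappa_i-C(c,s_i)|\le A_c\Delta_i.\tag{7}$$

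The coefficient is $\kappa_i=k\Delta_i^2/m$, where $m$ is the constant in the Poisson equation $\mathcal Gf=m-x^{-2}$ solved in Lemma 2. On a fixed instance, (6) says that $R_T-\sum_i\kappa_i\Delta_i^{-1}\log T$ stays bounded. By uniqueness of limits, $\kappa_i$ agrees with the stationary integrals of Anonymous (2026) and Riou & Honda (2026) wherever their theorems apply.

For RV and Bernoulli losses, $s_i=1/4$ whatever the means, and $C(c,1/4)=C(c)$. Combining (6) and (7) gives the joint rate.

**Corollary 1 (Joint limit).** *Let $\Lambda_T=\sum_{i\ge2}\Delta_i^{-1}\log(1+T\Delta_i^2/i)$. For RV on any Bernoulli instance with a unique optimal arm,*

$$\Big|\frac{R_T}{\Lambda_T}-C(c)\Big|\le A_c\Big(\Delta_K+\frac{\mathcal E}{\Lambda_T}\Big).$$

Suppose $\Delta_K\to0$. The right side vanishes if $K$ is bounded and $T\Delta_2^2\to\infty$. It also vanishes for growing $K$ if $\Delta_K/\Delta_2$ is bounded and $T\Delta_2^2/K\to\infty$.

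The remainder in (6) cannot be replaced by $o(G)$. Take RV with $c=4$, Bernoulli means $1/2$ and $1/2+\Delta$, and $T\Delta^2=10^{-3}$. The history has relative entropy at most $4T\Delta^2$ with respect to the instance with two fair arms, where $\mathbb Ep_{t,2}=1/2$. Pinsker's inequality gives $R_T\ge0.45\,T\Delta$. For small $\Delta$, the sum in (6) is at most $\kappa_2T\Delta/2\le0.4\,T\Delta$. The difference is at least $5\cdot10^{-5}/\Delta$.

## 5 ADAPTIVE SCALING WITHOUT PROBES

Conjecture 1 of Anonymous (2026) concerns the two arm RV learner that plays (1) on every round, with any learning rate that is predictable from its own history. On the central Bernoulli family $\mu_1=1/2$, $\mu_2=1/2+\Delta$, it asserts

$$\liminf_{\Delta\downarrow0}\liminf_{T\to\infty}\frac{\Delta R_T}{\log T}\ge\min_{c>0}C(c)=\frac{3+2\sqrt2}8.$$

Let $\bar\mu_{j,n}$ be the mean of the first $n$ observations of arm $j$. Put $\gamma(0)=1/2$. For $n\ge1$, let $\gamma(n)$ be $4|\bar\mu_{2,n}-\bar\mu_{1,n}|$ clipped to $[1/(n+2),1/2]$. Let $n(t)$ be the smaller pull count before round $t$, and let $D_t=\widehat L_{t,2}-\widehat L_{t,1}$. Define

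$$\gamma_t=\gamma(n(t)),\qquad \pi_t=\frac1{2+\gamma_t|D_{t-1}|},\qquad \eta_t=\frac{2\gamma_t\sqrt{\pi_t}}{1-\pi_t+\sqrt{\pi_t(1-\pi_t)}}.\tag{8}$$

**Theorem 2 (The conjectured floor fails).** *Run (1)–(2) with $K=2$, $\vartheta=1/2$ and the predictable rate (8). On the central family, for every $0<\Delta\le1/8$,*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{\Delta}{\mathrm{kl}(1/2+\Delta,1/2)}\le\frac1{2\Delta}.$$

The middle expression is the constant of Lai & Robbins (1985) at the fixed gap. The rule aims at the sampling probability $1/(4\Delta|D|)$, as do the probe based learners of Anonymous (2026) between their clips. Appendix D shows that the learner's own samples suffice. It treats $D_t$ as the wealth of a bettor in the sense of Kelly (1956).

## 6 LIMITATIONS

We do not compute $A_c$, and the proof makes it at least exponential in $c^2$. The optimal arm must be unique. We do not determine whether $\mathcal E$ can always be replaced by $G$. When $T\Delta_2^2$ is bounded, the remainder is as large as the main term, so no leading constant is identified there. Theorem 2 covers only the central family and gives no adversarial guarantee.

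## 7 CONCLUSION

Up to an error bounded in the horizon, the arm of rank $i$ costs Tsallis-INF $\kappa_i/\Delta_i$ per unit of logarithmic time after round $i/\Delta_i^2$. The small gap constant $C(c)$ therefore describes finite horizons, growing numbers of arms and all Bernoulli means. Its minimum over $c$ does not bound learners with a predictable scale.

## GUIDE TO THE RESULTS AND PROOFS

No theorem from the references is used in the proofs.

| Result | Location | Role |
|---|---|---|
| Lemmas 1–2 | Appendix A | Test functions for one arm |
| Lemmas 3–5 | Appendix B | Total effect of the other arms |
| Lemmas 6–8, Theorem 1 | Appendix C | Generator comparison and telescoping |
| Theorem 2 | Appendix D | Two concave potentials |

## A THE PER PULL OPERATOR AND ITS POISSON EQUATION

Fix $i\ge2$ and drop it from $\Delta_i,b_i,s_i$. Let $\mathcal G_0$ and $\mathcal G_1$ denote (5) with $B\equiv0$ and $B\equiv\vartheta$. Their drifts are

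$$\beta_0(x)=\frac1{kx}+\mu_1,\qquad \beta_1(x)=\beta_0(x)-\vartheta.$$

On each branch of (5), $\partial_x\Gamma=1-\zeta^2/(x+\zeta)^2\in[0,1]$. For $x\le2$ we have $x^2/3\le\Gamma(x,\ell)\le x$. For $x\ge2$ we have $\Gamma(x,\ell-\vartheta)\ge4/3$.

### A.1 Explicit tests

**Lemma 1.** *Let $F_0(x)=x+b(1/k+s)\log(x/b)$. For all $x>0$,*

$$\mathcal Gx\le-\Delta+O(1/x),\qquad kx^2\,\mathcal GF_0(x)=-k\Delta x^2+b\,C(c,s)+O(1+b/x).$$

*Proof.* With $\zeta=\ell-B(x)$, substitution gives

$$\mathcal Gx=-\Delta+\frac1{kx}+\mathbb E\frac{\zeta^2}{x+\zeta},\qquad \mathcal G\log x=-\frac\Delta x+\frac1{kx^2}+\mathbb E\Big[\frac\zeta x-\log\Big(1+\frac\zeta x\Big)\Big].$$

For $x\ge2$ the two expectations are $s/x+O(x^{-2})$ and $s/(2x^2)+O(x^{-3})$. For $x<2$ we have $\zeta\in[0,1]$, so they lie in $[0,x^{-1}]$ and $[0,x^{-2}]$, and the same expansions hold. The terms $(1/k+s)/x$ cancel in $\mathcal GF_0$. Finally, $k(1/k+s)(1/k+s/2)=C(c,s)$. □

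### A.2 An exact solution and its smoothing

**Lemma 2.** *There are $m\ge0$ and a locally Lipschitz function $f$, constructed from $(c,\vartheta,\mu_1,\nu_i)$ alone, such that $\mathcal Gf=m-x^{-2}$ and $x|f'|\lesssim1+\Delta x$ almost everywhere. For each $0<\epsilon\le1/2$ there are also functions $f^\pm_\epsilon$ with locally Lipschitz derivatives such that*

$$\pm\big(\mathcal Gf_\epsilon^\pm(x)-m+x^{-2}\big)\ge-O(\epsilon)\quad\text{for every }x>0,\tag{9}$$

$$\epsilon^{-1}|f_\epsilon^\pm-f|+x|(f_\epsilon^\pm)'|+\epsilon x^2|(f_\epsilon^\pm)''|\lesssim1+\Delta x\quad\text{almost everywhere}.\tag{10}$$

*Proof.* We solve an equation for each of the costs $h=1$ and $h=x^{-2}$, and then combine the solutions.

**Below the threshold.** On $(0,2]$ put $g_h(x)=\int_x^2\psi(v)\,dv/v$. The equation $\mathcal G_0g_h=-h$ reads

$$\psi(x)=\frac x{\beta_0(x)}\Big(h(x)+\mathbb E\int_{\Gamma(x,\ell)}^x\psi(v)\frac{dv}v\Big).$$

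Here $x/\beta_0\le kx^2$ and $\Gamma\ge x^2/3$. The source term is therefore at most $4k$. The integral operator is positive and has norm at most $1/2$ on bounded continuous functions with the norm $\sup_xe^{-6kx}|\psi(x)|$. Its Neumann series gives a solution with $0\le\psi\lesssim1$.

Now differentiate $g_h'=(g_h-\mathbb Eg_h(\Gamma)-h)/\beta_0$. Since $\partial_x\log\Gamma\le2/x$ and $|\beta_0'|/\beta_0\le1/x$, we obtain

$$g_h'\le0,\qquad x|g_h'|+x^2|g_h''|\lesssim1.$$

**Above the threshold.** Here $\Gamma$ stands for $\Gamma(x,\ell-\vartheta)$. Put $\beta_*=\max\{0,-\beta_1(2)\}$. Define a process $Y$ on $[2,\infty)$ as follows. At the times of a unit rate Poisson clock it jumps to $\Gamma\vee2$, with a fresh $\ell$. Between jumps it follows $\dot Y=\beta_1(Y)$, except that it rests at $2$ if $\beta_*>0$. Its generator is

$$\mathcal L\phi=(\beta_1+\beta_*\mathbf 1\{x=2\})\phi'+\mathbb E\phi(\Gamma\vee2)-\phi.$$

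Thus $\mathcal G_1=\mathcal L+\mathcal R$ on $[2,\infty)$, where

$$\mathcal R\phi(x)=\mathbb E\phi(\Gamma\wedge2)-\phi(2)-\beta_*\phi'(2-)\mathbf 1\{x=2\}.$$

Drive copies $Y,Y'$ started at $x<x'$ with the same clock and losses. Then $Y\le Y'$ at all times. For $\alpha>0$ put

$$\mathsf D(\phi)=\mathbb E\int_0^\infty e^{-\alpha\tau}[\phi(Y_\tau)-\phi(Y'_\tau)]\,d\tau,\qquad u(x)=1/x.$$

The functions $u,u^2,u^3$ and $\mathcal Ru$ are bounded and nonincreasing on $[2,\infty)$, so $\mathsf D$ is finite and nonnegative on each.

Jumps do not increase $Y'-Y$. Between jumps its derivative is at most $-(u(Y)-u(Y'))/k$. Hence

$$\mathsf D(u)\le k(x'-x).$$

Substitution gives $\mathcal G_1u=\Delta u^2-u^3/k$. Dynkin's formula $u(x)-u(x')=\mathsf D(\alpha u-\mathcal Lu)$ then yields

$$\mathsf D(u^3)/k+\mathsf D(\mathcal Ru)\le(x'-x)/x^2+\Delta\,\mathsf D(u^2).$$

For $v\ge v'\ge0$ we have $(v^2-v'^2)^2\le\frac43(v-v')(v^3-v'^3)$. By Cauchy–Schwarz, $\mathsf D(u^2)^2\le\frac43\mathsf D(u)\mathsf D(u^3)$. Inserting the last two displays and solving the quadratic inequality gives

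$$\mathsf D(u^2)+\mathsf D(\mathcal Ru)\lesssim(x'-x)(\Delta+1/x).\tag{11}$$

Since $|g_h'|\lesssim|u'|$ on $[4/3,2]$, we also have $|\mathsf D(\mathcal Rg_h)|\lesssim\mathsf D(\mathcal Ru)$. By (11), the function

$$W_\alpha(x)=\mathbb E_x\int_0^\infty e^{-\alpha\tau}(h+\mathcal Rg_h)(Y_\tau)\,d\tau$$

is Lipschitz with $|W_\alpha'|\lesssim\Delta+1/x$, uniformly in $\alpha$. Conditioning on the first jump and differentiating along the flow gives

$$\alpha W_\alpha=\mathcal LW_\alpha+h+\mathcal Rg_h$$

for almost every $x>2$. If $\beta_*>0$, this also holds at $x=2$, where $\mathcal L$ contains no derivative.

On $[2,\infty)$ we have $h\le h+\mathcal Rg_h\lesssim1$. Along a subsequence $\alpha\downarrow0$, the numbers $\alpha W_\alpha(2)$ converge to some $m_h$, and $W_\alpha-W_\alpha(2)$ converges locally uniformly, with weak-$*$ convergence of derivatives. The equation passes to the limit, with $m_h$ on its left side. Moreover $m_1\ge1$ and $0\le m_{x^{-2}}\lesssim1$.

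**Gluing.** Let $f_h$ equal $g_h$ on $(0,2]$ and the limit function on $[2,\infty)$. Then $\mathcal Gf_h=-h+m_h\mathbf 1\{x\ge2\}$ almost everywhere. Set

$$m=m_{x^{-2}}/m_1\lesssim1,\qquad f=f_{x^{-2}}-mf_1.$$

This pair has the stated properties. If $\beta_*>0$, the equation at $2$ also gives

$$-\beta_*f'(2-)+\mathbb Ef(\Gamma(2,\ell-\vartheta))-f(2)=m-\tfrac14.\tag{12}$$

**Smoothing.** For $x\ge2$ let $\bar f(x)=\epsilon^{-1}\int_0^\epsilon f(xe^z)\,dz$. For $x<2$ let $\bar f(x)=f(x)+\bar f(2)-f(2)$. Above the threshold, $\bar f'(x)=(f(xe^\epsilon)-f(x))/(\epsilon x)$. So $\bar f$ obeys (10) on each side of $2$.

Below $2$ we have $\mathcal G\bar f=m-x^{-2}$ exactly, because jumps stay below $2$. For $x\ge2$ and $0\le z\le\epsilon$,

$$|e^z\beta_1(x)-\beta_1(xe^z)|+|e^z\Gamma(x,\zeta)-\Gamma(xe^z,\zeta)|\lesssim\epsilon.$$

Also $|f'|\lesssim1$ on $[1,\infty)$, and on $[4/3,2]$ the function $\bar f$ differs by $O(\epsilon)$ from the averaging formula. Averaging the equation for $f$ over the points $xe^z$ therefore gives

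$$\mathcal G\bar f=m-x^{-2}+O(\epsilon)\quad\text{for all }x>0,$$

with the right derivative at $2$. The kink $j=\bar f'(2+)-f'(2-)$ is $O(1)$. Subtracting (12) from the last display at $x=2$ shows that

$$\beta_*|j|\lesssim\epsilon,\tag{13}$$

which is trivial when $\beta_*=0$.

Define Lipschitz functions $\phi_1,\phi_2$ vanishing at $2$. The derivative $\phi_1'$ rises linearly from $0$ to $1$ on $(2-\epsilon,2)$ and is zero elsewhere. The derivative $\phi_2'$ is $1$ on $[2-\epsilon,2]$, is zero outside $(2-2\epsilon,2+\epsilon)$, and interpolates linearly. Both functions are $O(\epsilon)$, so their jump terms in (5) are $O(\epsilon)$. Consequently

$$|\mathcal G\phi_1|\le\beta_0\mathbf 1_{(2-\epsilon,2)}+O(\epsilon),\qquad \mathcal G\phi_2\ge\beta_0\mathbf 1_{(2-\epsilon,2)}-\beta_*-O(\epsilon).$$

The functions $f_\epsilon^\pm=\bar f+j\phi_1\pm|j|\phi_2$ have no kink and satisfy (10). They satisfy (9) by (13). □

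For RV, the case $\beta_1(2)\le0$ is exactly the case $c^2(1/2-\mu_1)\ge2$ excluded by the earlier admissibility condition.

## B THE MULTIPLIER

In one step calculations we omit the index $t$ and write $v=\widehat\ell_t$.

**Lemma 3.** *For all $t\ge1$, $\mathbb Ey_{t,1}\lesssim\sqrt{Kt}$.*

*Proof.* Let

$$\Phi_t=\min_{\lambda<\min_j\widehat L_{t-1,j}}\Big\{\widehat L_{t-1,1}-\lambda+\sum_j\frac{w_t^2}{\widehat L_{t-1,j}-\lambda}\Big\}.$$

The minimizer is $\lambda_t$, so $\Phi_t\ge y_{t,1}$ and $\Phi_1=2w_1\sqrt K$. By (4), $\lambda_t$ is feasible for $\Phi_{t+1}$. Hence

$$\Phi_{t+1}-\Phi_t\le v_1-\langle p,v\rangle+\sum_j\frac{p_jv_j^2+1/k}{y_j+v_j}.$$

The linear part has nonpositive conditional mean. We also have $\mathbb E_t[p_jv_j^2]\le3$, $y_j+v_j\ge3y_j/4$ and $\sum_j1/y_j\le\sqrt K/w_t$. Summing over rounds proves the claim. □

Define

$$\xi_t=\lambda_{t+1}-\lambda_t,\qquad \omega_t=w_{t+1}-w_t,\qquad P_t=1-p_{t,1},$$

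$$S_t=\sum_jp_{t,j}^{3/2},\qquad q_{t,j}=\frac{p_{t,j}^{3/2}}{S_t},\qquad a_t=\sum_jq_{t,j}\Delta_j,\qquad r_t=a_t+\frac{P_t}{S_t\sqrt t}.$$

We use the elementary bounds

$$K^{-1/2}\le S\le1,\quad p_j\le S^{2/3},\quad \sum_jp_j^2\le S^{4/3},\quad 1-S\le\tfrac32P,\quad \omega\lesssim t^{-1/2}.\tag{14}$$

**Lemma 4 (One step of the multiplier).** *There is an integer $M\ge64$, depending only on $c$, such that for $t\ge t_0:=MK$ and every $j$,*

$$|\xi|+\mathbb E_t\xi^2\lesssim S^{-2/3},\qquad \frac{1+|\xi|}{y_j}\le\frac14,\qquad \mathbb E_t\xi=\mu_1-\omega+a+O\Big(\frac P{S\sqrt t}\Big).$$

*Proof.* Assume $t\ge K$. The implied constants in this proof do not depend on $M$. Put

$$\tilde v_j=v_j-\omega/\sqrt{p_j},\qquad \bar v=\langle q,\tilde v\rangle=\langle q,v\rangle-\omega/S,\qquad d_j=\tilde v_j-\bar v,\qquad Q=\sum_jp_j^2d_j^2.$$

By (2) and (14),

$$|\bar v|\lesssim1+\sqrt{p_{I_t}}/S\lesssim S^{-2/3},\qquad Q\lesssim\sum_jp_j^2v_j^2+\omega^2+S^{4/3}\bar v^2\lesssim1.$$

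We claim that $\mathbb E_tQ\lesssim P$. This is immediate if $P\ge1/2$, and the event $I_t\ne1$ always contributes $O(P)$. If $P<1/2$ and $I_t=1$, then all $|v_j|\le3$ and $S>1/3$. In that case $p_j^2d_j^2\lesssim p_j$ for $j\ne1$, and $|d_1|\le\sum_{j\ne1}q_j|\tilde v_1-\tilde v_j|\lesssim P$. The claim follows.

Let $\rho=\bar v-\xi$. Then $y_{t+1,j}=w_{t+1}/\sqrt{p_j}+d_j+\rho$. So $\rho$ is the root of

$$\psi(z)=\sum_jp_j(1+g_j(z))^{-2}-1,\qquad g_j(z)=\frac{\sqrt{p_j}\,(d_j+z)}{w_{t+1}},$$

which is strictly decreasing on the half line where all $g_j>-1$. By (4), $g_j(0)\ge-1/4-O(S^{-1/3}t^{-1/2})\ge-1/2$ when $M$ is large.

For $g\ge-1/2$ we have $0\le(1+g)^{-2}-1+2g\le8g^2$. Since $\langle q,d\rangle=0$, it follows that $\psi(0)\ge0$ and, for $z\ge0$,

$$\psi(z)\le-\frac{2Sz}{w_{t+1}}+\frac{16(Q+z^2S^{4/3})}{w_{t+1}^2}.$$

At $z_*=16Q/(Sw_{t+1})\lesssim1$, the right side equals $-(Sz_*/w_{t+1})(1-16z_*S^{1/3}/w_{t+1})$, which is nonpositive for large $M$. Hence

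$$\xi=\langle q,v\rangle-\omega/S-\rho,\qquad 0\le\rho\lesssim Q/(S\sqrt t).$$

The formula for $\mathbb E_t\xi$ follows from $\mathbb E_tQ\lesssim P$ and $1-S\le3P/2$. The bound $|\xi|\lesssim1+\sqrt{p_{I_t}}/S$ and (14) give the first assertion. Finally, $(1+|\xi|)/y_j\lesssim S^{-1/3}t^{-1/2}\le M^{-1/2}$, which gives the second for large $M$. □

Lemma 4 and (14) imply, for $t\ge t_0$,

$$|\mathbb E_t\xi_t-\mu_1|+\frac1{S_t\sqrt t}\lesssim r_t+t^{-1/2}.\tag{15}$$

**Lemma 5 (Total perturbation).** *We have $\sum_{t\ge t_0}\mathbb Er_t\lesssim G$. Moreover $\mathbb Ey_{t,1}\le w_t+O(G)$ for all $t\ge t_0$.*

*Proof.* Put $U_t=y_{t,1}-w_t\ge0$. Lemma 3 gives $\mathbb EU_{t_0}\lesssim K\le2G$. By Lemma 4, for some $C_1=C_1(c)\ge1$,

$$\mathbb E_tU_{t+1}-U_t=\mu_1-\mathbb E_t\xi-\omega\le-a+C_1\frac P{S\sqrt t}.\tag{16}$$

Define

$$H(\delta)=\sum_{j\ge2}(\Delta_j+\delta)^{-2},\qquad\text{so that}\qquad \int_0^\infty H(\delta)\,d\delta=G,\qquad H(0)\le G^2.$$

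Let $\alpha=1/(8C_1^2)$ and $\delta_t=\min\{\delta\ge0:H(\delta)\le\alpha t\}$. Then

$$\sum_{t\ge1}\delta_t\le\frac1\alpha\int_0^\infty H\lesssim G,\qquad \sum_{t\ge1}\frac{H(\delta_t)}{t^{3/2}}\le\sum_{t\ge1}\frac{\min\{t,G^2\}}{t^{3/2}}\lesssim G.\tag{17}$$

Hölder's inequality over the suboptimal arms gives $P\le(S(a+\delta_t))^{2/3}H(\delta_t)^{1/3}$. If $P\ge1/2$, then

$$\frac P{S\sqrt t}\le\frac{\sqrt2P^{3/2}}{S\sqrt t}\le\sqrt{2\alpha}\,(a+\delta_t).$$

If $P<1/2$, use $S^{-1/3}\le\sqrt2$ and $x^{2/3}z^{1/3}\le\sqrt\alpha\,x+z/\alpha$. In both cases,

$$\frac P{S\sqrt t}\le\frac{a+\delta_t}{2C_1}+O\big(H(\delta_t)t^{-3/2}\big).\tag{18}$$

Insert (18) in (16), sum, and apply (17). For every $n\ge t_0$ this gives $\mathbb EU_n+\frac12\sum_{t=t_0}^{n-1}\mathbb Ea_t\lesssim G$. Summing (18) bounds the other part of $r_t$. □

## C PROOF OF THE UNIFORM EXPANSION

When one arm $i\ge2$ is fixed, we write $X_t,p_t,y_t,\Delta,b,s$ for its quantities.

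### C.1 Generator comparison

**Lemma 6.** *Let $F$ have a locally Lipschitz derivative, with $x|F'|\lesssim x+b$ and $x^2|F''|\lesssim N(x+b)$ for some $N\ge1$. For $t\ge t_0$,*

$$\big|\mathbb E_tF(X_{t+1})-F(X_t)-p_t\mathcal GF(X_t)\big|\lesssim\Big(p_t+\frac{b^2}t\Big)\big(r_t+NS_t^{-1/3}t^{-1/2}\big).$$

*Proof.* Put $\phi(z)=F(e^z)$, $Z=\log X_t$, $B=B_{t,i}$ and $J=\widehat\ell_{t,i}-B$. Then $\log X_{t+1}=Z^++\chi$, where

$$Z^+=Z-\log\Big(1+\frac Jy\Big),\qquad \chi=\log\Big(1+\frac1t\Big)-\log\Big(1+\frac{B-\xi}{y+J}\Big).$$

Let $\chi_0=1/t+(\xi-B)/y$ and $\sigma=1/t+(1+|\xi|)/y$. By (4) and Lemma 4,

$$|Z^+-Z|\lesssim|J|/y,\qquad |\chi|\lesssim\sigma,\qquad |\chi-\chi_0|\lesssim\sigma^2+\sigma|J|/y.$$

Both $Z^+$ and $Z^++\chi$ are at most $Z+O(1)$. On that half line, $|\phi'|\lesssim X+b$ and $|\phi''|\lesssim N(X+b)$. Taylor's formula gives

$$\phi(Z^++\chi)=\phi(Z^+)+\phi'(Z)\chi_0+O\big(N(X+b)(\sigma^2+\sigma|J|/y)\big).$$

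From (3) and (5) we have the exact identity

$$\mathbb E_t\phi(Z^+)-\phi(Z)+\phi'(Z)\Big(\frac1t+\frac{\mu_1-B}y\Big)=p\,\mathcal GF(X).$$

Since $\mathbb E_t|J|\le1$, Lemma 4 gives $\mathbb E_t[\sigma^2+\sigma|J|/y]\lesssim t^{-2}+S^{-2/3}y^{-2}$. The total error is thus at most a constant times

$$\frac{X+b}y\Big(|\mathbb E_t\xi-\mu_1|+\frac{NS^{-2/3}}y\Big)+\frac{N(X+b)}{t^2}.$$

To conclude, use (15) together with

$$\frac{X+b}y=p+\frac{b\sqrt p}{w_t}\lesssim p+\frac{b^2}t,\qquad \frac1y\lesssim\frac{S^{1/3}}{\sqrt t},\qquad X+b\lesssim b^2\sqrt t.\qquad\square$$

### C.2 Starting times and error budgets

Put $n_i=t_0+\lceil8H(\Delta_i)\rceil$. The term of $H(\Delta_i)$ with index $j$ lies between $\frac14\min\{b_i,b_j\}^2$ and $\min\{b_i,b_j\}^2$. Therefore

$$\max\Big\{ib_i^2,\ \sum_{j\ge i}b_j^2\Big\}\le n_i\lesssim ib_i^2+b_iG.\tag{19}$$

Let $t_i$ be an integer minimizing $\mathbb Ep_{t,i}$ over $n_i\le t<2n_i$. Define

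$$e_{t,i}=\mathbb E\Big[\Big(p_{t,i}+\frac{b_i^2}t\Big)(r_t+t^{-1/2})\Big],$$

$$\mathcal E_i=b_i\log\Big(e+\frac G{ib_i}\Big)+\sum_{t<2n_i}\Delta_i\mathbb Ep_{t,i}+\sum_{t\ge n_i}e_{t,i}.$$

By (15), the expected error in Lemma 6 with $N=1$ is $O(e_{t,i})$.

**Lemma 7.** $\sum_{i\ge2}\mathcal E_i\lesssim\mathcal E$.

*Proof.* The first terms sum to $\mathcal E$. Since $H$ is decreasing, the second terms sum to at most

$$\sum_{t\ge1}\max\big(\{0\}\cup\{\Delta_i:2n_i>t\}\big)\le\int_0^12\big(t_0+1+8H(\delta)\big)\,d\delta\lesssim G.$$

For the third terms, apply (19) to the smallest index with $n_i\le t$. This gives $\sum_{i:n_i\le t}b_i^2\le t$. As $P_t/\sqrt t\le r_t$, Lemma 5 and $n_i\ge b_i^2$ yield

$$\sum_i\sum_{t\ge n_i}e_{t,i}\le3\sum_{t\ge t_0}\mathbb Er_t+\sum_ib_i^2\sum_{t\ge n_i}t^{-3/2}\lesssim G.\qquad\square$$

**Lemma 8 (First expansion).** *For $t\ge t_i$,*

$$\mathbb EX_t+b\,\mathbb E|\log(X_t/b)|\lesssim\mathcal E_i.\tag{20}$$

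*For integers $t_i\le T_1\le T_2$,*

$$\sum_{t=T_1}^{T_2-1}\Delta\,\mathbb Ep_t=b\,C(c,s)\log\frac{T_2}{T_1}+O\Big(\mathcal E_i+\log\frac{T_2}{T_1}\Big).\tag{21}$$

*Proof.* By (3) and the choice of $t_i$,

$$\mathbb EX_{t_i}\le b+\Delta\,\mathbb EX_{t_i}^2\le b+\frac2k\sum_{t=n_i}^{2n_i-1}\Delta\,\mathbb Ep_t\lesssim\mathcal E_i.$$

Apply Lemma 6 to $F(x)=x$. Lemma 1 and Jensen's inequality give, for some $C_2=C_2(c)$,

$$\mathbb EX_{t+1}-\mathbb EX_t\le\frac kt\,\mathbb EX_t\,(C_2-\Delta\,\mathbb EX_t)+O(e_{t,i}).$$

The first term on the right is always at most $O(b)$, and it is nonpositive when $\mathbb EX_t\ge C_2b$. Sum from the last time at which $\mathbb EX_t<C_2b$, or from $t_i$ if there is none. This gives $\mathbb EX_t\lesssim\mathcal E_i$ for all $t\ge t_i$.

Unbiasedness gives $\mathbb Ey_t=\Delta(t-1)+\mathbb Ey_{t,1}$. Since $1/X_t=ky_t/t$, Lemmas 3 and 5 imply

$$\mathbb E\frac b{X_t}\lesssim1+b\min\Big\{\sqrt{\frac Kt},\ \frac{\sqrt t+G}t\Big\}.\tag{22}$$

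For $t\ge t_i\ge ib^2$ the right side is $O(1+G/(ib))$. Now (20) follows from $|\log(x/b)|\le x/b+\log(1+b/x)$ and Jensen's inequality.

Finally apply Lemma 6 to $F_0$. By Lemma 1, (3) and (22),

$$\mathbb EF_0(X_{t+1})-\mathbb EF_0(X_t)=-\Delta\,\mathbb Ep_t+\frac{b\,C(c,s)}t+O\Big(\frac1t+\frac{b\sqrt K}{t^{3/2}}+e_{t,i}\Big).$$

Sum over $t$, using (20) at both endpoints, $T_1\ge K$ and $b\le\mathcal E_i$. □

### C.3 Completion of Theorem 1

It remains to remove the logarithm from the error in (21). Put $t^*=\max\{t_i,\lceil b^{12}\rceil\}$ and fix an integer $T_2>t^*$. Split $[t^*,T_2)$ into the blocks $[2^lt^*,2^{l+1}t^*)$, $l\ge0$, truncating the last one. On block $l$ take

$$\epsilon_l=(2^lt^*)^{-1/6}\le\min\{1/2,\ 2^{-l/6}b^{-2}\},$$

and apply Lemma 6 to $F=bf_{\epsilon_l}^\pm$ with $N=1/\epsilon_l$.

Since $t\ge K$, we have $S_t^{-1/3}t^{-1/2}\le t^{-1/3}\le\epsilon_l^2$ on this block. Also $p_t/X_t^2=k/t$. So (9) gives

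$$\pm\Big(\mathbb EF(X_{t+1})-\mathbb EF(X_t)-bm\,\mathbb Ep_t+\frac{bk}t\Big)\ge-O\Big(e_{t,i}+\epsilon_lb^2\Big(\Delta\,\mathbb Ep_t+\frac1t\Big)\Big).$$

By (21), the second error term sums to $O(2^{-l/6}\mathcal E_i)$ over the block. By (10) and (20), replacing $F$ by $bf$ at the two ends of the block costs $O(\epsilon_l\mathcal E_i)$. After this replacement the blocks telescope. The two remaining endpoints contribute $O(\mathcal E_i)$ by (20), because

$$b|f(x)-f(b)|\lesssim x+b+b|\log(x/b)|.$$

Using both signs, we obtain

$$\Big|b^2m\sum_{t=t^*}^{T_2-1}\Delta\,\mathbb Ep_t-bk\log\frac{T_2}{t^*}\Big|\lesssim\mathcal E_i.\tag{23}$$

The budget $\mathcal E_i$ is finite and does not depend on $T_2$. Letting $T_2\to\infty$ shows that $m>0$ and

$$\lim_{T\to\infty}\frac1{\log T}\sum_{t\le T}\Delta\,\mathbb Ep_t=b\kappa_i,\qquad \kappa_i:=\frac{k\Delta^2}m.$$

Comparison with (21) gives $|b\kappa_i-bC(c,s)|\lesssim1$. By Jensen's inequality and Lemma 3, $\mathbb Ep_t\ge w_t^2/(\mathbb Ey_t)^2\sim1/(k\Delta^2t)$ as $t\to\infty$, so $\kappa_i\ge1/k$. This proves (7), and in particular $\kappa_i\lesssim1$.

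Multiply (23) by $\kappa_i/k=1/(b^2m)$ to handle the rounds from $t^*$ onward. For the rounds in $[t_i,t^*)$ use (21), (7) and $\log(t^*/t_i)\lesssim b$. The rounds before $t_i$ contribute at most $\mathcal E_i$. Thus, for every $T\ge1$,

$$\sum_{t\le T}\Delta\,\mathbb Ep_t=b\kappa_i\max\Big\{0,\log\frac{T+1}{t_i}\Big\}+O(\mathcal E_i).$$

By (19), $1\le t_i/(ib^2)\lesssim1+G/(ib)$. Replacing the maximum by $\log(1+T/(ib^2))$ therefore changes the right side by $O(\mathcal E_i)$. Summing over $i$ and applying Lemma 7 proves (6). □

## D PROOF OF THE ADAPTIVE THEOREM

**The transition.** The rate (8) satisfies

$$\tfrac12\eta_t|D_{t-1}|=\pi_t^{-1/2}-(1-\pi_t)^{-1/2}.$$

This is the optimality condition for (1), so the arm with larger estimated loss has probability $\pi_t\le1/2$. The denominator of $\eta_t$ in (8) is at least $1$, and $\gamma_t\le1/2$. Hence $\eta_t^2\le\pi_t$, and both baselines equal $1/2$.

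Write $d=D_{t-1}$ and $Z=D_t-d$. Then $Z=(\ell_{t,2}-\frac12)/p_{t,2}$ if $I_t=2$, and $Z=-(\ell_{t,1}-\frac12)/p_{t,1}$ otherwise. Therefore

$$\mathbb E_tZ=\Delta,\qquad |Z|\le1+|d|/4,\qquad \mathbb E_tZ^2\le1+\gamma_t|d|/4.$$

**Inaccurate estimates.** Realize the observations of each arm as an i.i.d. sequence indexed by its pull count. Fix $0<\epsilon\le1/100$. Call $n$ *bad* if $|\gamma(n)-4\Delta|>4\epsilon\Delta$. Since $4\Delta\le1/2$, Hoeffding's inequality shows that the expected number of bad $n$ is finite.

Call round $t$ *irregular* if $n(t)$ is bad and $d\ge0$, and *regular* otherwise. On an irregular round, $p_{t,2}=\pi_t$ is at most the probability of playing the less sampled arm, with ties resolved in favor of arm 1. For each $n$, the less sampled arm is played at most twice while $n(t)=n$. Hence

$$\mathbb E\sum_tp_{t,2}\mathbf 1\{t\text{ irregular}\}<\infty.\tag{24}$$

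**Two potentials.** For $\alpha\in\{0,1/100\}$, define a concave function $\Psi_\alpha$ by $\Psi_\alpha(0)=0$ and $\Psi_\alpha'(x)=\Delta(1+\Delta x_+)^{-1-\alpha}$. Put $\delta_\alpha=\mathbb E_t\Psi_\alpha(d+Z)-\Psi_\alpha(d)$.

If $d<0$, then $d+Z\le1$, so $\delta_\alpha\ge\Delta^2-(1+\alpha)\Delta^2/2$. If $d\ge0$, then $1+\Delta(d+Z)\ge\frac34(1+\Delta d)$. Since $\frac12(1+\alpha)(4/3)^{2+\alpha}<0.91$, Taylor's formula gives

$$\delta_\alpha\ge\frac{\Delta^2}{(1+\Delta d)^{1+\alpha}}\Big(1-0.91\,\frac{\mathbb E_tZ^2}{1+\Delta d}\Big).$$

On a regular round with $d\ge0$ we have $\mathbb E_tZ^2\le1.01(1+\Delta d)$. On an irregular round, $\mathbb E_tZ^2\le1+d/8$ and $p_{t,2}\ge1/(2+d/2)$. It follows that

$$\delta_\alpha\ge\begin{cases}\frac1{20}\Delta^2(1+\Delta d_+)^{-1-\alpha},&t\text{ regular},\\ -2p_{t,2},&t\text{ irregular}.\end{cases}\tag{25}$$

The function $\Psi_{1/100}$ is bounded above. Summing (25) and using (24) shows that, for every $d_0$, the expected number of regular rounds with $d\le d_0$ is finite.

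**Growth per pull.** For $x\ge0$ we have $\Psi_0(x)=\log(1+\Delta x)$. Consider a regular round with $d$ large. A pull of arm 1 gives a centered increment with $|Z|\le1$, which contributes $O(d^{-2})=o(p_{t,2})$ to $\delta_0$. A pull of arm 2 changes $\Psi_0$ by

$$\log\Big(1+\big(\ell_{t,2}-\tfrac12\big)\frac{\Delta(2+\gamma_td)}{1+\Delta d}\Big)=\log\big(1+\gamma_t(\ell_{t,2}-\tfrac12)\big)+o(1),$$

uniformly in $\gamma_t\le1/2$ as $d\to\infty$. So there is $d_0$ such that $\delta_0\ge I_\epsilon\,p_{t,2}$ on regular rounds with $d>d_0$, where

$$I_\epsilon=\inf_{|\gamma-4\Delta|\le4\epsilon\Delta}\mathbb E\log\big(1+\gamma(\ell_{t,2}-\tfrac12)\big)-\epsilon.$$

On the remaining rounds, (24) and (25) bound both the expected total of $p_{t,2}$ and the expected total negative drift. Jensen's inequality and $\mathbb ED_T=\Delta T$ now give

$$I_\epsilon\sum_{t\le T}\mathbb Ep_{t,2}\le\mathbb E\Psi_0(D_T)+O(1)\le\log(1+\Delta^2T)+O(1),$$

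with constants depending on $\Delta$ and $\epsilon$. As $\epsilon\downarrow0$,

$$I_\epsilon\to(\tfrac12+\Delta)\log(1+2\Delta)+(\tfrac12-\Delta)\log(1-2\Delta)=\mathrm{kl}(\tfrac12+\Delta,\tfrac12)\ge2\Delta^2.$$

Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. This proves Theorem 2. □
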